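\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\sloppy

\title{The Sharp Price of Anarchy of Exponential Utility Costs in Bottleneck Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study routing games in which a player pays $2^{C_e}$ for each edge $e$ of its path, where $C_e$ is the congestion of $e$, and the social cost is the largest congestion. For $m$ edges and paths of length at most $L$, Kannan and Busch bounded the price of anarchy by $O(\log L\cdot\log m)$, and later by $O(\log m)$. We determine the worst-case pure price of anarchy on multigraphs to within an additive $1$, for every $m$ and $L$. It is asymptotic to $\log m/(1+\theta)$, where $\theta=\log\log m/\lfloor\log 2L\rfloor$. The corresponding values are $\log m/\log(2+\theta)$ for mixed equilibria and $\log m$ for correlated equilibria. We also show that the dependence on $m$ disappears when the network is undirected and each player may use every path between its endpoints. The pure price of anarchy is then at most $9L$, and this is tight up to the constant.
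\end{abstract}

\section{Introduction}
\label{section:intro}

When the packets of a communication network are routed by independent agents, each agent looks only at the quality of its own path. We model this as an atomic routing game, in which every player picks one path from a given strategy set. In a {\em bottleneck game} the outcome is judged by the congestion $C$, the largest number of paths that share an edge. This quantity governs the hot spots of the network and, together with the path lengths, the time needed to deliver the packets \cite{LMR94}.

The loss due to selfishness is measured by the {\em price of anarchy} ($PoA$) \cite{KP99}, the worst ratio between the congestion of an equilibrium and the optimal congestion $C^*$. If each player minimizes the largest congestion on its own path, this ratio can be proportional to the size of the network \cite{BO07,BM09}. Kannan and Busch \cite{KB09} therefore proposed {\em exponential bottleneck games}, where the cost of a path $p$ is $\sum_{e\in p}2^{C_e}$. Their main theorem is
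$$PoA=O(\log L\cdot\log m),$$
where $m$ is the number of edges and $L$ is the length of the longest path in any strategy set. They later improved the bound to $O(\log m)$ \cite{KB10}, which has the right order when $L$ is unconstrained.

These bounds leave three questions. What is the actual price of anarchy for given $m$ and $L$? Must it grow with $m$ when players are free to use all paths? What changes when players randomize?

\subsection{Contributions}

We answer these questions for the cost function of \cite{KB09}. Logarithms are to base $2$, parallel edges are allowed, and
$$a=\lfloor\log 2L\rfloor,\qquad \theta=\frac{\log\log m}{a}.$$
Asymptotic statements are for $m\to\infty$ and are uniform in $L\ge1$.

{\em Pure equilibria.} A short recurrence defines an integer $\kappa=\kappa(m,L)$. We prove that, for all $m$ and $L$, the worst price of anarchy lies between $\kappa-1$ and $\kappa+1$ (Theorem~\ref{thm:pure}). Consequently it equals
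$$(1+o(1))\,\frac{\log m}{1+\theta}.$$
This is asymptotic to $a\log m/\log\log m$ for fixed $L$, and to $\frac{\alpha}{1+\alpha}\log m$ for $L=\lceil\log^\alpha m\rceil$ with fixed $\alpha>0$. It is $o(\log m)$ exactly when $L=(\log m)^{o(1)}$.

{\em Unrestricted strategy sets.} Suppose that the graph is undirected and each player may use every simple path between its endpoints, so that $L$ bounds the length of all these paths. Then for pure equilibria
$$PoA\le 9L,$$
however large the network is, and there are such games with $PoA\ge\lfloor(L+2)/4\rfloor$ (Theorem~\ref{thm:free}). If either assumption is dropped, no bound in terms of $L$ alone exists.

{\em Randomized equilibria.} With the expected congestion as social cost, the worst price of anarchy of mixed equilibria is
$$(1+o(1))\,\frac{\log m}{\log(2+\theta)}$$
(Theorem~\ref{thm:mixed}). For correlated and coarse correlated equilibria it is $\log m$ up to an additive $O(\log\log m)$, for every $L$ (Theorem~\ref{thm:cor}). For fixed $L$, the pure, mixed and correlated values thus have three different orders of growth.

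\subsection{Related Work}

The closest work is that of Kannan and Busch \cite{KB09,KB10a,KB10}. Besides the two bounds above, \cite{KB09,KB10a} state a finer one: for $C^*=1$, either $C=O(\log L^*)$ or $C\log(CL^*)\le\log L^*\cdot\log m$, where $L^*$ is the length of the longest optimal path. For $L\ge 2$ this anticipates the order of magnitude in Theorem~\ref{thm:pure}. However, the derivation in \cite{KB09} omits several steps, and the inequality fails as written: for $L=2$ the true value is asymptotically twice what it allows. Our proofs do not rely on these bounds. We do use two ideas from that work. Our extremal games refine their expansion chains. Lemma~\ref{lem:split} implements their idea of splitting a player with many edges into players with one edge each, which also appears in \cite{KBV10} for polynomial costs.

Games where a player pays the largest congestion on its path were studied by Banner and Orda \cite{BO07} and by Busch and Magdon-Ismail \cite{BM09}. For $n$ nodes, the latter prove the bounds $O(L+\log n)$ and $O(k^2+\log^2 n)$, where $k$ is the length of the longest edge-simple cycle. Relating the price of anarchy to long cycles is their idea. Their bounds concern a different player cost and depend on $n$.

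On parallel links with restricted strategy sets and linear costs, the price of anarchy is $\Theta(\log m/\log\log m)$ for pure equilibria \cite{AART06,GLMM04} and $\Theta(\log m/\log\log\log m)$ for mixed equilibria \cite{AART06}. For $L=1$ our pure lower bound is a tree of the kind used there. Our mixed lower bound follows \cite{AART06,CV07} in placing a balls-into-bins experiment on top of a deterministic instance.

Exponential edge weights are standard in online routing \cite{AAFPW97}. Summing the equilibrium conditions over the players, and extending the result to correlated play, is also standard \cite{CK05,R15}. In Section~\ref{section:free}, the cut lemma is an analogue of a property of the Djokovi\'c--Winkler relation \cite{GW85}, and the cycle construction is modelled on Dirac's argument for long cycles in 2-connected graphs \cite{D52}.

\subsection*{Outline of Paper}

Section~\ref{section:definitions} fixes notation. Section~\ref{section:stability} records the equilibrium condition and builds a family of bad equilibria. Section~\ref{section:anarchy} treats pure equilibria, Section~\ref{section:free} unrestricted strategy sets, and Section~\ref{section:random} randomized equilibria. Section~\ref{section:conclusions} concludes.

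\section{Definitions}
\label{section:definitions}

\subsection{Path Routings}

Let $G=(V,E)$ be a finite graph, possibly with parallel edges. Except in Section~\ref{section:free}, it may be directed or undirected. Paths are simple, and $|q|$ is the number of edges of a path or cycle $q$. Packet $\pi_i$, $1\le i\le N$, has a source $u_i$ and a destination $v_i\ne u_i$. A {\em routing} $\p=[p_1,\ldots,p_N]$ assigns a path from $u_i$ to $v_i$ to each packet. We write $C_e$ for the number of these paths that contain edge $e$, and $C=\max_e C_e$.

\subsection{Routing Games}

In a routing game, player $\pi_i$ chooses its path from a nonempty {\em strategy set} $\mathcal P_i$ and pays a cost $pc_i(\p)$. The social cost is $C$. We fix a routing $\p^*=[p_1^*,\ldots,p_N^*]$, with $p_i^*\in\mathcal P_i$, of minimum social cost $C^*$. A {\em Nash-routing} is a routing in which no player can lower its cost by changing only its own path. The price of anarchy of the game is the largest value of $C/C^*$ over its Nash-routings.

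A probability distribution on routings is a {\em coarse correlated equilibrium} if no player can lower its expected cost by switching to a fixed path. It is a {\em correlated equilibrium} if this remains true after conditioning on the player's own path. It is a {\em mixed equilibrium} if, in addition, the players' paths are independent. For these notions we replace $C/C^*$ by $\Ex[C]/C^*$.

We write $PoA(m,L)$ for the supremum of the price of anarchy over exponential bottleneck games with at most $m$ edges in which every strategy has length at most $L$. The quantities $PoA_{\rm mix}(m,L)$, $PoA_{\rm cor}(m,L)$ and $PoA_{\rm coarse}(m,L)$ are defined in the same way.

\section{Exponential Bottleneck Games and their Stability}
\label{section:stability}

From now on $pc_i(\p)=\sum_{e\in p_i}2^{C_e}$. These are congestion games, so Nash-routings exist \cite{R73,KB09}. A player who moves raises each congestion by at most one. Hence every Nash-routing satisfies
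\begin{equation}
\label{eq:nash}
\sum_{e\in p_i}2^{C_e}\le 2\sum_{e\in p_i^*}2^{C_e}\qquad\text{for all } i.
\end{equation}

Consider a player whose path is a single edge of congestion $c$. We describe the alternative paths that cost it exactly as much, and count the edges needed to sustain them.

\begin{definition}[Supports]
For $c\ge1$, a {\em $c$-support} is a list $(c_1,\ldots,c_k)$ of at most $L$ nonnegative integers with $\sum_j2^{c_j}=2^{c-1}$. Put $S(0)=0$ and
\begin{align*}
T(c)&=1+c\,S(c) &&(c\ge0),\\
S(c)&=\min\ \textstyle\sum_j T(c_j) &&(c\ge1),
\end{align*}
where the minimum is over all $c$-supports. Finally, let
$$\kappa(m,L)=\max\{c\ge2:\ (c-2)S(c)<m\}.$$
\end{definition}

The entries of a $c$-support are smaller than $c$, so the recursion is well defined. Note that $S(1)=T(0)=1$.

We build a game $\Gamma(c)$ on two terminal nodes. It has a {\em root edge} joining the terminals and $c$ players who travel between them. Thus $\Gamma(0)$ is one unused edge. For $c\ge1$, let $(c_1,\ldots,c_k)$ be a $c$-support attaining $S(c)$. Each of the $c$ players has two strategies: the root edge, and a {\em private path} of $k$ new edges. The $j$th edge of this path is the root edge of a new copy of $\Gamma(c_j)$. By induction, $\Gamma(c)$ has $T(c)$ edges.

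For $c\ge1$, obtain $\Gamma'(c)$ by choosing one of the $c$ top players, the {\em resident}, and deleting its private path with all the copies built on it.

\begin{lemma}
\label{lem:gadget}
The game $\Gamma'(c)$ has $1+(c-1)S(c)$ edges and $C^*=1$. The routing in which every player uses the root edge of its own copy is a Nash-routing with $C=c$.
\end{lemma}
\begin{IEEEproof}
The deletion removes $S(c)$ edges. In the stated routing, a top player of a copy of $\Gamma(b)$ pays $2^b$. Its private path would cost $\sum_j2^{b_j+1}=2^b$, where $(b_j)$ is the $b$-support used. So the routing is stable. If instead the resident stays and all other players take their private paths, every edge is used exactly once.
\end{IEEEproof}

\section{Price of Anarchy}
\label{section:anarchy}

We show that no game reaches the ratio $c$ with appreciably fewer edges than $\Gamma'(c)$. The plan is to turn (\ref{eq:nash}) into an inequality between values of $S$ and $T$, and then to sum over the players.

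\begin{lemma}
\label{lem:double}
For $c\ge1$ we have $T(c)\ge2S(c)$ and $S(c+1)\ge2S(c)$.
\end{lemma}
\begin{IEEEproof}
The first inequality is clear for $c\ge2$, and $T(1)=2=2S(1)$. For the second, take a $(c+1)$-support attaining $S(c+1)$. If it has one entry, then $S(c+1)=T(c)\ge2S(c)$. Otherwise all entries are at most $c-1$. List the powers $2^{c_j}$ in nonincreasing order. Each divides $2^{c-1}$ and all earlier powers, so some prefix sums to exactly $2^{c-1}$. The list therefore splits into two $c$-supports.
\end{IEEEproof}

For $c\ge1$, let $T_c(y)=T(y)$ for $0\le y<c$, and let $T_c(c)=2S(c)$.

\begin{lemma}
\label{lem:split}
Let $x_1,\ldots,x_r\in\{1,\ldots,c\}$ and $y_1,\ldots,y_k\in\{0,\ldots,c\}$, with $k\le L$. If $\sum_i2^{x_i-1}\le\sum_j2^{y_j}$, then
$$\sum_iS(x_i)\le\sum_jT_c(y_j).$$
\end{lemma}
\begin{IEEEproof}
Sort both lists in nonincreasing order. Starting at $0$, lay out consecutive half-open intervals $I_i$ of lengths $2^{x_i-1}$. Starting again at $0$, lay out consecutive half-open intervals $J_j$ of lengths $2^{y_j}$. Every interval starts at a multiple of its length, so any two are nested or disjoint. The $J_j$ cover the $I_i$. Hence each $I_i$ is either a union of intervals $J_j$ or a proper subset of one of them.

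If $I_i$ is such a union, the corresponding $y_j$ form an $x_i$-support and are all smaller than $c$. So $S(x_i)$ is at most the sum of their values $T_c(y_j)$.

Now fix a $J_j$ that properly contains some intervals $I_i$. These satisfy $x_i\le y_j$ and $\sum2^{x_i}\le2^{y_j+1}$. By Lemma~\ref{lem:double}, their total is
$$\sum S(x_i)\le\sum2^{x_i-y_j}S(y_j)\le2S(y_j)\le T_c(y_j).$$
No $J_j$ has been charged twice, and the lemma follows.
\end{IEEEproof}

\begin{lemma}
\label{lem:count}
If a Nash-routing has $C\ge cC^*$ for an integer $c\ge2$, then $|E|\ge1+(c-2)S(c)$.
\end{lemma}
\begin{IEEEproof}
Give edge $e$ the level $h_e=\max\{0,C_e-C+c\}\le c$. If $h_e\ge1$, then
$$C_e=C-c+h_e\ge c(C^*-1)+h_e\ge C^*h_e.$$
Multiplying (\ref{eq:nash}) by $2^{c-C-1}$ gives
$$\sum_{e\in p_i:\,h_e\ge1}2^{h_e-1}\le\sum_{e\in p_i^*}2^{h_e}.$$
By Lemma~\ref{lem:split}, $\sum_{e\in p_i}S(h_e)\le\sum_{e\in p_i^*}T_c(h_e)$. We sum over the players and obtain
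$$C^*\sum_eh_eS(h_e)\le\sum_eC_eS(h_e)\le C^*\sum_eT_c(h_e).$$
Thus $\sum_e\big(h_eS(h_e)-T_c(h_e)\big)\le0$. An edge of level $c$ contributes $(c-2)S(c)\ge0$ to this sum, and there is at least one such edge. Every edge of lower level contributes exactly $-1$. Hence $(c-2)S(c)\le|E|-1$.
\end{IEEEproof}

It remains to estimate $S$. Recall that $2^{a-1}\le L<2^a$.

\begin{lemma}
\label{lem:growth}
For $c\ge1$ we have $S(c)\le2^{c-1}c^{c/a}$. As $c\to\infty$, uniformly in $L$,
$$\log S(c)=(1+o(1))\,c\left(1+\frac{\log c}{a}\right).$$
\end{lemma}
\begin{IEEEproof}
Let $\rho(c)=S(c)/2^{c-1}$ and $\tau(c)=T(c)/2^c$. By Lemma~\ref{lem:double}, $\rho$ is nondecreasing, and $\rho(1)=1$. For $c\ge1$ we have $c\rho(c)/2\le\tau(c)\le c\rho(c)$.

If $c\le a$, the support with $2^{c-1}$ zeros shows that $\rho(c)=1$. If $c>a$, the support with $2^{a-1}$ entries equal to $c-a$ gives $\rho(c)\le\tau(c-a)\le c\rho(c-a)$. By induction, $\rho(c)\le c^{c/a}$.

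For the lower bound, take a support attaining $S(c)$. Then $\rho(c)=\sum_j\omega_j\tau(c_j)$, where the weights $\omega_j=2^{c_j-c+1}$ sum to $1$. There are fewer than $2^a$ of them. So some weight is at least $2^{1-a}$, and its entry is at least $c-a$. Also, the entries below $c-a-1$ have total weight less than $1/2$. For $c>a+1$ these two facts give
\begin{align*}
\rho(c)&\ge2^{-a}(c-a)\,\rho(c-a),\\
\rho(c)&\ge\tfrac14(c-a-1)\,\rho(c-a-1).
\end{align*}
If $a\le\sqrt{\log c}$, we iterate the first inequality, whose step is $b=a$. Otherwise we iterate the second, whose step is $b=a+1=(1+o(1))a$. We make $\lfloor(c-c/\log c)/b\rfloor$ steps. All arguments stay at least $c/\log c$, so each step contributes a factor $c^{1-o(1)}$. Hence
$$\log\rho(c)\ge(1-o(1))\,\frac ca\log c-\log c.$$
Adding $c-1$ completes the proof.
\end{IEEEproof}

\begin{theorem}
\label{thm:pure}
For all $m,L\ge1$,
$$\kappa(m,L)-1\le PoA(m,L)\le\kappa(m,L)+1.$$
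Moreover, $PoA(m,L)=(1+o(1))\log m/(1+\theta)$, uniformly in $L$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:count}, every Nash-routing has $\lfloor C/C^*\rfloor\le\kappa$. The game $\Gamma'(\kappa-1)$ has $1+(\kappa-2)S(\kappa-1)\le m$ edges, so Lemma~\ref{lem:gadget} gives the lower bound.

Since $S(c)\le(2c)^c$, we have $\kappa\to\infty$ uniformly in $L$. By definition, $(\kappa-2)S(\kappa)<m\le(\kappa-1)S(\kappa+1)$. Lemma~\ref{lem:growth} then gives
$$\log m=(1+o(1))\,\kappa\left(1+\frac{\log\kappa}{a}\right).$$
The last factor is between $1$ and $1+\log\kappa$, so $\log\kappa=(1+o(1))\log\log m$. Substituting this yields $\log m=(1+o(1))\kappa(1+\theta)$.
\end{IEEEproof}

\section{Price of Anarchy with Unrestricted Strategy Sets}
\label{section:free}

Call a game {\em unrestricted} if $G$ is undirected and each $\mathcal P_i$ consists of all paths from $u_i$ to $v_i$. Fix a Nash-routing $\p$ of such a game and an edge $e_0$ of congestion $C$. We work in the connected component of $e_0$.

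We will define a set $X$ of edges that can be approached from $e_0$ without ever coming abruptly close to any prescribed node. We first show that $X$ contains an edge $f$ of low congestion. We then build a cycle through $e_0$ and $f$ that has a node at every distance scale between $2^{C_f}$ and $2^C$. Since this cycle cannot be long, $C-C_f$ is small.

Give edge $e$ the weight $w_e=2^{C_e}$. Let $w(P)$ be the weight of a path $P$, and let $d$ be the resulting shortest-path distance.

\begin{lemma}
\label{lem:subpath}
If $P$ is a subpath of some $p_i$, with ends $s$ and $t$, then $w(P)\le2d(s,t)$.
\end{lemma}
\begin{IEEEproof}
Replace $P$ in $p_i$ by a shortest path from $s$ to $t$, and extract a simple path from the resulting walk. It is available to $\pi_i$ and would cost at most $w(p_i)-w(P)+2d(s,t)$. By stability, this is at least $w(p_i)$.
\end{IEEEproof}

An {\em arc} is an edge together with a direction.

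\begin{definition}[Gentle arcs and the set $X$]
Let $v$ be a node. An arc $x\to y$ is {\em $v$-gentle} if $d(v,x)\le7d(v,y)$. Fix an end $o_v$ of $e_0$ that is farthest from $v$. Let $R_v$ be the set of nodes reachable from $o_v$ along $v$-gentle arcs, and let $U_v$ be its complement. The set $X$ consists of the edges that have an end in $R_v$ for every node $v$.
\end{definition}

Clearly $e_0\in X$. We use three simple facts.
\begin{enumerate}
\item[(F1)] A $v$-gentle path from $o_v$ avoids $v$, because the distance from $v$ stays positive.
\item[(F2)] If edge $e$ joins $x\in R_v$ to $y\in U_v$, then $d(v,y)<w_e/6$. Indeed, $7d(v,y)<d(v,x)\le d(v,y)+w_e$.
\item[(F3)] If $y\in U_v$, every shortest path from $v$ to $y$ lies in $U_v$, because its arcs are $v$-gentle. In particular, it has no edge of $X$.
\end{enumerate}

\begin{lemma}
\label{lem:cut}
If $p_i$ contains an edge of $X$, then so does every path from $u_i$ to $v_i$.
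\end{lemma}
\begin{IEEEproof}
Suppose not. Among the subpaths of $p_i$ that contain an edge of $X$ and whose ends are connected in $G-X$, let $P$ have the fewest edges. Let $s,t$ be its ends and $e_s,e_t$ its first and last edges, which may coincide. Both edges are in $X$, since otherwise we could drop one. Let $Q$ be a path of minimum weight from $s$ to $t$ in $G-X$.

Take any edge of $Q$. Both of its ends lie in $U_v$ for some $v$. Extend it to a maximal subpath $I$ of $Q$ with all nodes in $U_v$, running from $y$ to $y'$. Let $I^-$ be the edge of $Q$ just before $I$, or $e_s$ if $y=s$. Let $I^+$ be the edge just after $I$, or $e_t$ if $y'=t$.

The edge $I^-$ joins $y$ to a node of $R_v$. This follows from the maximality of $I$, or from $e_s\in X$ if $y=s$. Likewise, $I^+$ joins $y'$ to a node of $R_v$. By (F3), there is a walk in $G-X$ from $y$ through $v$ to $y'$ of weight $d(v,y)+d(v,y')$. The minimality of $Q$ and (F2) now give
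$$w(I)\le d(v,y)+d(v,y')<\frac{w_{I^-}+w_{I^+}}{6}.$$

Choose a minimal family of such subpaths $I$ that covers the edges of $Q$. No member contains another, so the members have distinct first nodes and distinct last nodes. Summing over the family,
\begin{align*}
w(Q)&<\frac{2w(Q)+w_{e_s}+w_{e_t}}{6}\\
&\le\frac{2w(Q)+2w(P)}{6}\le w(Q),
\end{align*}
where the last step uses Lemma~\ref{lem:subpath}. This is a contradiction.
\end{IEEEproof}

The next count follows \cite{BM09}.

\begin{lemma}
\label{lem:light}
Some edge $f\in X$ has $C_f\le LC^*$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:cut}, every player who uses $X$ in $\p$ also uses $X$ in $\p^*$. So there are at most $C^*|X|$ such players. Each uses at most $L$ edges, and hence $\sum_{e\in X}C_e\le LC^*|X|$.
\end{IEEEproof}

\begin{lemma}
\label{lem:cycle}
For every $f\in X\setminus\{e_0\}$ there is a simple cycle $Y$ through $e_0$ with $|Y|\ge(C-C_f)/4$.
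\end{lemma}
\begin{IEEEproof}
Let $A$ and $B$ be the sets of ends of $e_0$ and of $f$. Define the {\em height} of a node by $\psi(x)=w_f+d(x,B)$. For all nodes $u,x$,
$$\psi(x)\le\psi(u)+d(u,x),\qquad d(u,x)\le\psi(u)+\psi(x).$$
Hence a $u$-gentle arc $x\to y$ satisfies $\psi(x)\le8\psi(u)+7\psi(y)$. Call an arc $x\to y$ {\em steep} if $\psi(x)>15\psi(y)$. An arc that is both $u$-gentle and steep therefore has
\begin{equation}
\label{eq:steep}
\psi(y)<\psi(u)\quad\text{and}\quad\psi(x)\le15\psi(u).
\end{equation}

Let $D$ be the directed graph of all arcs that are not steep. It contains a path from $A$ to $B$. To see this, take $u\in B$. Since $f\in X$, there is a $u$-gentle path from $A$ to $B$. By (\ref{eq:steep}) it has no steep arc, as $u$ has minimum height.

{\em Adding arcs.} A {\em separator} is a node that lies on all directed paths from $A$ to $B$ in $D$. It may belong to $A$ or $B$. Orient $e_0$ as $x_0\to y_0$ with $\psi(x_0)\ge\psi(y_0)$. As long as a separator exists, we add arcs $x_j\to y_j$, $j=1,2,\ldots$, to $D$ in such a way that
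\begin{equation}
\label{eq:chain}
\psi(y_j)<\psi(y_i),\quad\psi(x_j)\le15\psi(y_i)\quad(0\le i<j).
\end{equation}

Consider step $j$. Let $R$ be the set of nodes reachable from $A$ by paths of $D$ that contain no separator. Adding arcs creates no new separator, so $R$ can only grow from step to step. We will always choose $x_j\in R$.

Let $u$ be the first separator on some path $\Pi$ from $A$ to $B$ in $D$. A path of $D$ that starts in $A$ and avoids $u$ contains no other separator $u'$. Otherwise we could follow it to $u'$ and continue along $\Pi$ to $B$, avoiding $u$. It follows that $A\subseteq R\cup\{u\}$, and that every arc of $D$ with tail in $R$ has its head in $R\cup\{u\}$. In particular, $y_i\in R\cup\{u\}$ for all $i<j$. Also $R\cap B=\emptyset$.

Let $\zeta$ be the minimum height in $R\cup\{u\}$. For (\ref{eq:chain}) it suffices to find an arc $x\to y$ with $x\in R$, $\psi(y)<\zeta$ and $\psi(x)\le15\zeta$.

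{\it Case 1: $\zeta=\psi(x)$ for some $x\in R$.} Since $x\notin B$, we can take the first arc of a shortest path from $x$ to $B$.

{\it Case 2: $\zeta=\psi(u)$.} Since $f\in X$, there is a $u$-gentle path from $o_u$ to $B$. By (F1) it avoids $u$, so it starts in $R$. Let $x\to y$ be its first arc leaving $R$. As $y\ne u$, this arc is not in $D$, so it is steep. By (\ref{eq:steep}) it has the required properties.

{\em The cycle.} The heights $\psi(y_j)$ strictly decrease, so the process ends with no separator left. By Menger's theorem, $D$ then has two node-disjoint paths from $A$ to $B$. Prefix the arc $x_0\to y_0$ to the one that starts at $y_0$. We obtain two paths from $x_0$ to the two ends of $f$ that share only $x_0$. Together with $f$ they form a simple cycle $Y$ through $e_0$.

Let $w_f\le\sigma<\psi(x_0)$. We claim that $Y$ has a node of height in $(\sigma,15\sigma]$. Each of the two paths has an arc whose tail has height above $\sigma$ and whose head has height at most $\sigma$. Suppose both tails have height above $15\sigma$. Then both arcs are steep, so they are $x_i\to y_i$ and $x_j\to y_j$ for some $0\le i<j$. By (\ref{eq:chain}), $\psi(x_j)\le15\psi(y_i)\le15\sigma$. This contradiction proves the claim.

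By Lemma~\ref{lem:subpath} applied to $e_0$, we have $\psi(x_0)\ge d(x_0,y_0)/2\ge2^{C-2}$. So the claim applies to $\sigma=16^tw_f$ for every integer $t\ge0$ with $4t<C-C_f-2$. This gives at least $(C-C_f-2)/4$ distinct nodes of $Y$ outside $B$. Adding the two nodes of $B$ finishes the proof.
\end{IEEEproof}

We next show that linear growth in $L$ does occur.

\begin{lemma}
\label{lem:freelower}
For each $c\ge1$ there is an unrestricted game on a simple graph with $C^*=1$, a Nash-routing with $C=c$, and no strategy longer than $4c-2$.
\end{lemma}
\begin{IEEEproof}
Take a tree whose root has one child, labelled $c$, and in which each vertex labelled $j$ has $j$ children labelled $j-1$. Replace each vertex $\beta$ by two nonadjacent nodes $\beta',\beta''$. Replace each tree edge by all four edges between the two pairs. A vertex $\beta$ labelled $j$ has $2j$ players, who travel from $\beta'$ to $\beta''$. Sending them through the $2j$ nodes of the children of $\beta$, one through each, gives congestion $1$.

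Now send $j$ of them through each of the two nodes of the parent of $\beta$. The four edges to the parent get congestion $j$, so each of these players pays $2\cdot2^j$, and $C=c$. Every edge at $\beta'$ or $\beta''$ either has congestion $j$, or has congestion $j-1$ and is not used by these players. Either way, it would cost a deviating player at least $2^j$. Every path from $\beta'$ to $\beta''$ has two such edges, so the routing is stable.

Finally, consider any path from $\beta'$ to $\beta''$. Its inner nodes come from a single component of the tree with $\beta$ removed. Let $\gamma$ be the neighbour of $\beta$ in that component. Either the path has length $2$, or its inner part joins $\gamma'$ and $\gamma''$ and avoids $\beta',\beta''$. Repeating this argument shows that the length of the path is $2t$, where $t$ is the length of some tree path starting at $\beta$. If $\beta$ has a positive label, then $t\le2c-1$.
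\end{IEEEproof}

\begin{theorem}
\label{thm:free}
In an unrestricted game whose strategies have length at most $L$, every Nash-routing satisfies $C\le L(C^*+8)$. Hence $PoA\le9L$. For every $L\ge2$, some such game has $PoA\ge\lfloor(L+2)/4\rfloor$.
\end{theorem}
\begin{IEEEproof}
Take $f$ from Lemma~\ref{lem:light}. If $f=e_0$, the upper bound is immediate. Otherwise take $Y$ from Lemma~\ref{lem:cycle}, and a path $p_i$ that contains $e_0$. The first and last nodes of $p_i$ on $Y$ are distinct. Replace the part of $p_i$ between them by the longer of the two sides of $Y$. The result is a simple path from $u_i$ to $v_i$, so $|Y|\le2L$. Therefore
$$C\le C_f+4|Y|\le LC^*+8L.$$
The lower bound is Lemma~\ref{lem:freelower} with $c=\lfloor(L+2)/4\rfloor$.
\end{IEEEproof}

\section{Price of Anarchy of Randomized Equilibria}
\label{section:random}

We return to arbitrary strategy sets, and write $\Lambda=\log m$. For mixed equilibria we exploit short paths by raising the equilibrium condition to a power before summing.

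\begin{lemma}
\label{lem:mixedupper}
For every real $s\ge1$, every mixed equilibrium satisfies
$$\Ex[C]\le\frac{\ln m+2s(2L)^{s-1}C^*}{\ln(1+s)}.$$
\end{lemma}
\begin{IEEEproof}
Let $x_{ie}$ be the probability that $\pi_i$ uses $e$. Put $\mu_e=\sum_ix_{ie}$ and $W_e=\prod_i(1+x_{ie})$, so that $\ln W_e\le\mu_e$. By independence, the expected cost of a path $q$ to $\pi_i$ is $\sum_{e\in q}2W_e/(1+x_{ie})$. Hence every path $q$ that $\pi_i$ uses with positive probability has $\sum_{e\in q}W_e\le2\sum_{e\in p_i^*}W_e$. By H\"older's inequality,
$$\sum_{e\in q}W_e^s\le\Big(\sum_{e\in q}W_e\Big)^s\le2^sL^{s-1}\sum_{e\in p_i^*}W_e^s.$$
Let $Z=\sum_eW_e^s$ and $K=2(2L)^{s-1}C^*$. Averaging over $q$ and summing over $i$ gives $\sum_e\mu_eW_e^s\le KZ$. Since $y\ln y$ is convex,
$$Z\ln\frac Zm\le\sum_eW_e^s\ln W_e^s\le s\sum_e\mu_eW_e^s\le sKZ.$$
So $\ln Z\le\ln m+sK$. By the inequalities of Jensen and Bernoulli,
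$$(1+s)^{\Ex[C]}\le\sum_e\Ex\big[(1+s)^{C_e}\big]=\sum_e\prod_i(1+sx_{ie})\le Z.$$
Taking logarithms gives the lemma.
\end{IEEEproof}

\begin{theorem}
\label{thm:mixed}
Uniformly in $L$,
$$PoA_{\rm mix}(m,L)=(1+o(1))\,\frac{\log m}{\log(2+\theta)}.$$
\end{theorem}
\begin{IEEEproof}
Put $z=2+\theta$, so that $2\le z\le2+\log\Lambda$.

{\em Upper bound.} Apply Lemma~\ref{lem:mixedupper} with
$$s=1+\frac{\log\Lambda-2\log\log\Lambda}{\log2L}.$$
Then $(2L)^{s-1}=\Lambda/\log^2\Lambda$ and $s\le1+\log\Lambda$. Hence $\Ex[C]/C^*\le(1+o(1))\ln m/\ln(1+s)$. If $a>\sqrt{\log\Lambda}$, then $s-1=(1+o(1))\theta$. Otherwise $\theta\ge\sqrt{\log\Lambda}$ and $s-1=\Theta(\theta)$. In both cases $\ln(1+s)=(1+o(1))\ln z$.

{\em Lower bound.} Fix $0<\varepsilon<1$ and set
$$h=\left\lfloor\frac{(1-\varepsilon)\Lambda}{z\ln z}\right\rfloor,\quad\lambda=h\ln2,\quad k=\lfloor z\lambda\rfloor.$$
Then $h\to\infty$, and $h+1\le\Lambda$ and $k\le\Lambda$ for large $m$. Moreover,
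$$z^{z\lambda}\le m^{1-\varepsilon},\qquad k=(1-\varepsilon-o(1))\frac{\ln m}{\ln z}.$$
Let $r=\lceil\Lambda^3\rceil$, and define $x$ by $(1+x)^{r-1}=2^h$. Then $\lambda\le rx=\lambda+o(1)$ and $rx^2=o(1)$.

A {\em block} consists of $r$ copies of $\Gamma'(h+1)$ on the same two terminals, and one more edge $g$ between the terminals. Each of the $r$ residents gets $g$ as a second strategy and chooses it independently with probability $x$. All other players behave as in Lemma~\ref{lem:gadget}.

A resident pays $2^{h+1}$ on its root edge. Its expected cost on $g$ is $2(1+x)^{r-1}=2^{h+1}$, so it is indifferent. For every other player, the current cost has not increased and the cost of the private path is unchanged. So this is a mixed equilibrium, and $C^*=1$.

By Lemma~\ref{lem:growth} and $\Lambda^{1/a}=2^\theta$, the number of edges in a block is
\begin{align*}
b&=1+r\big(1+hS(h+1)\big)\\
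&\le\Lambda^{O(1)}2^{h(1+\theta)}=\Lambda^{O(1)}e^{(z-1)\lambda}.
\end{align*}
Let $\eta$ be the probability that $C_g=k$. Using $k^2/r\to0$, $k!\le ek(k/e)^k$ and $z\lambda-1<k\le z\lambda$, we get
\begin{align*}
\eta&=\binom rkx^k(1-x)^{r-k}\ge(1-o(1))\,e^{-\lambda}\frac{\lambda^k}{k!}\\
&\ge\Lambda^{-O(1)}e^{(z-1)\lambda}z^{-z\lambda}\ge\Lambda^{-O(1)}\,\frac{b}{m^{1-\varepsilon}}.
\end{align*}
Since $\eta\le1$, this shows that $b\le m$ for large $m$. It also shows that $\eta\lfloor m/b\rfloor\to\infty$. Take $\lfloor m/b\rfloor$ disjoint blocks. They are independent, so $C\ge k$ with probability $1-o(1)$. As $\varepsilon$ is arbitrary, the lower bound follows.
\end{IEEEproof}

Once the players' choices may be correlated, short paths no longer help.

\begin{theorem}
\label{thm:cor}
For all $m\ge4$ and $L\ge1$, both $PoA_{\rm cor}(m,L)$ and $PoA_{\rm coarse}(m,L)$ lie between $\log m-\log\log m$ and $\log m+2$.
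\end{theorem}
\begin{IEEEproof}
In a coarse correlated equilibrium, (\ref{eq:nash}) holds in expectation. Let $Z=\sum_e\Ex[2^{C_e}]$. Summing over the players and using the convexity of $y\log y$,
$$Z\log\frac Zm\le\sum_e\Ex\big[C_e2^{C_e}\big]\le2C^*Z.$$
Hence $\Ex[C]\le\log Z\le\log m+2C^*$.

For the lower bound, take $m$ players who may each use any of $m$ parallel edges. Then $C^*=1$. Let $k=\lceil\log m-\log\log m\rceil$, so that $k2^k\le2m$. Choose a routing uniformly among those in which $k$ players share one edge and all other players are alone. Given its own edge, a player has expected cost
$$2\Big(1-\frac km\Big)+\frac km\,2^k\le4-\frac{2k}{m}.$$
Any other edge is empty with conditional probability $(k-1)/(m-1)\le k/m$. Switching to it therefore costs at least $4-2k/m$ in expectation. So this is a correlated equilibrium, and $C=k$ always.
\end{IEEEproof}

\section{Conclusions}
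\label{section:conclusions}

We have located the pure price of anarchy of exponential bottleneck games to within $1$ for all $m$ and $L$, and found the leading term for mixed and correlated equilibria. For undirected networks with all paths available, the worst pure price of anarchy over networks of all sizes is $\Theta(L)$.

Both assumptions in the last statement are needed. With $L=1$, the game $\Gamma'(c)$ consists of parallel edges, has restricted strategy sets, and has price of anarchy at least $c$. Now direct all its edges into a common destination, and give each edge its own tail. Give each player a private source, with an edge to the tail of each edge it may use. The player's directed paths then correspond to its old strategies, have length $2$, and each cost $2$ more than before. So the price of anarchy is unbounded in directed networks with all paths available and $L=2$.

For unrestricted games, Theorems~\ref{thm:pure} and~\ref{thm:free} give $PoA\le\min\{9L,\kappa(m,L)+1\}$. We leave open the sharp joint dependence on $m$ and $L$ in that class, and the best constant in Theorem~\ref{thm:free}.

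\end{document}
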